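# Text Control without Forgetting: The Sampling Cost of Keeping a Pretrained Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Text is the usual way to tell a generative model what to produce, yet in many domains few samples carry text. Text2Data (Wang et al. 2025) therefore pretrains on unlabeled data and asks the controlled generator, averaged over prompts, to keep the pretrained distribution. We ask what this requirement costs when it is imposed exactly and the pretrained model is available only through samples. The target is then the Sinkhorn scaling of a text–data score with values in $[1,W]$. With $n$ samples per prompt, we prove that the minimax total variation error is

$$\min\Big\{1,\ \sqrt{W/n},\ W^{4/3}/n\Big\}$$

up to powers of $\log W$, for all $n$ up to order $W^2/\log^4W$. Ordinary minibatch Sinkhorn attains this rate and preserves the pretrained distribution exactly. Without the requirement, the error is at most $e^{-n/W}$. The exponent $4/3$ comes from a second result: the worst-case Lipschitz constant of a Sinkhorn plan in its marginals, in total variation, has order exactly $W^{1/3}$.

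## 1 Introduction

A useful generative model must cover the data distribution and follow instructions. For molecules, motions and time series, these abilities are learned from unequal resources: unlabeled samples are plentiful, while descriptions are expensive. Finetuning on the few described samples can damage the distribution learned from the rest.

Text2Data (Wang et al. 2025) addresses this through a marginal identity, its Eq. 2: averaging the conditional model over prompts should recover the unconditional model. It pursues the identity indirectly, by constraining the unconditional denoising loss during finetuning, and its theory bounds the violation of that loss constraint. The cost of enforcing the identity itself is not studied.

There are two familiar ways to add control to a frozen generator. Rejection sampling against a text–data score converges exponentially fast, but it shifts the overall output distribution toward samples that score well. Matching a batch of samples to a batch of prompts preserves the distribution, but it is biased relative to the population matching. How large is this bias, and can a better sampler avoid it?

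We answer both questions in two steps. **(1) Unresolved mass.** A batch of $n$ samples leaves a systematic imbalance of order at most $W/n$ between data and prompts. In the worst case, no procedure resolves it much better. **(2) Amplification by the constraint.** Correcting an imbalance displaces other matches along a chain, which can enlarge it by a factor of order $W^{1/3}$ and no more. This paper makes three contributions:

- We bound the error of minibatch Sinkhorn by a constant times $\min\{\sqrt{W/n},W^{4/3}/n\}$, with no dependence on dimension or alphabet size.
- We prove a matching lower bound, up to logarithms, for **every** sampler with budget up to order $W^2/\log^4W$.
- We determine the worst-case total variation stability of Sinkhorn scaling up to an absolute constant.

## 2 Related works

### 2.1 Control of a frozen generator

Block and Polyanskiy (2023) study the sample complexity of approximate rejection sampling when the density ratio is available. Under the marginal constraint, that ratio depends on the unknown pretrained distribution. Matching a real input together with decoys is the replica–surrogate method of Hartline, Kleinberg, and Malekian (2011). Fatras et al. (2020) study averaged minibatch transport plans and note that they have the correct marginals. Our algorithm and its marginal preservation come from this line of work. Our contribution is its error rate and its optimality.

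### 2.2 Statistics and stability of entropic transport

Genevay et al. (2019) and Mena and Niles-Weed (2019) obtain parametric rates for the entropic transport cost. The closest earlier work is Rigollet and Stromme (2022). For bounded costs, they prove dimension-free rates of $n^{-1/2}$ for integrals against the empirical plan and $1/n$ for the bias of the cost. Their constants are exponential in the inverse regularization and are not optimized. González-Sanz, Nutz, and Stromme (2026) and Belomestny (2026) give recent finite-sample bounds for costs and potentials. Harchaoui, Liu, and Pal (2020) find the asymptotic $1/n$ term for a related Gibbs matching.

Quantitative stability in the marginals is studied, in other metrics, by Carlier and Laborde (2020), Eckstein and Nutz (2022), and Deligiannidis, De Bortoli, and Doucet (2024). To our knowledge, neither the minimax error of *sampling* from the plan nor the exponents $1/3$ and $4/3$ appear in earlier work.

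Our proofs borrow three tools: level cuts of electrical flows (Kelner and Maymounkov 2011), replace-one stability (Bousquet and Elisseeff 2002), and moment matching for $L_1$ functionals (Lepski, Nemirovski, and Spokoiny 1999; Cai and Low 2011; Jiao, Han, and Weissman 2018).

## 3 Problem formulation

Let $\mathcal X$ be a finite set of data and $\mathcal C$ a finite set of prompts. No bound will depend on their sizes. Let $r$ be the distribution of the pretrained model and $\pi$ the distribution of prompts. The labeled pairs have been used to learn a score

$$w:\mathcal X\times\mathcal C\to[1,W],$$

which we treat as given. A reward of range $\Delta$ at temperature $\eta$ corresponds to $W=e^{\Delta/\eta}$.

A controlled generator is a joint law $Q$ with prompt marginal $\pi$. The usual objective $\mathbb E_Q\log w-\mathrm{KL}(Q\|r\otimes\pi)$ is maximized by the tilt $T(x\mid c)\propto r(x)w(x,c)$. We add the identity of Text2Data as an exact constraint:

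$$\sum_c\pi(c)\,Q(x\mid c)=r(x)\qquad\text{for all }x. \tag{1}$$

The maximizer is then the unique matrix with marginals $r,\pi$ of the form

$$Q_{r,\pi}(x,c)=a(x)\,b(c)\,w(x,c) \tag{2}$$

(Sinkhorn 1967; Csiszár 1975). The factors are positive on the supports of $r$ and $\pi$, and unique up to reciprocal constants.

This target also suits the likelihood objective of Text2Data. Suppose the true data–text law $P$ has marginals $r,\pi$. Since $\log(Q_{r,\pi}/T)$ is a function of $x$ plus a function of $c$, it has the same mean under $P$ and $Q_{r,\pi}$. This gives Csiszár's identity

$$\mathbb E_P[-\log T(x\mid c)]-\mathbb E_P[-\log Q_{r,\pi}(x\mid c)]=\mathrm{KL}(Q_{r,\pi}\|T)\ge0 .$$

In this case the constraint costs nothing in likelihood. We study what it costs in calls to the pretrained model.

## 4 Methods

### 4.1 Sampling under the marginal constraint

> **Algorithm 1: Minibatch Sinkhorn**
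>
> **Input:** prompt $c_1$, score $w$, budget $n$.
>
> 1. Draw $x_1,\dots,x_n\sim r$ and decoy prompts $c_2,\dots,c_n\sim\pi$ independently.
> 2. Let $\hat r$ and $\hat\pi$ be the empirical distributions of the $n$ samples and the $n$ prompts.
> 3. Return $x\sim Q_{\hat r,\hat\pi}(\cdot\mid c_1)$.

### 4.2 Minimax bound of the sampling error

**Definition (Sampler).** A sampler with budget $n$ is a randomized procedure that receives $w$, $\pi$, a prompt $c\sim\pi$ and $n$ independent draws from $r$, and returns some $x\in\mathcal X$. Its *error* is the total variation distance between the law of $(x,c)$ and $Q_{r,\pi}$.

Equivalently, the error is the prompt-averaged distance between the output law and $Q_{r,\pi}(\cdot\mid c)$. A sampler need not satisfy Eq. 1, and it may return a point that it has not seen.

**Theorem 1.** *There are absolute constants $A$ and $W_0$ such that the following hold.*

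1. *Algorithm 1 satisfies Eq. 1 exactly, for every $n\ge1$.*
2. *For every $w,r,\pi$ and $n$, its error is at most*
$$\min\Big\{4\sqrt{W/n},\ \ 756\,W^{4/3}/n\Big\}.$$
3. *If $W\ge W_0$ and $1\le n\le W^2/(A\log^4W)$, there are $\mathcal X,\mathcal C,w,\pi$ for which every sampler with budget $n$ has, for some $r$, error at least*
$$\frac1{A\log^5W}\,\min\Big\{1,\ \sqrt{W/n},\ W^{4/3}/n\Big\}.$$

For the upper bound, we split the bias into a remainder of size $O(W/n)$ and an electrical flow that cancels the marginals of this remainder. For the lower bound, we use nearly $W$ rare items, each of probability about $1/n$. Their total surplus over the corresponding prompts cannot be estimated accurately, and the score forces that surplus through a long chain. The proofs are in Appendices B and C.

**Corollary.** *For large $W$ there are $w,\pi$ with the following property. Any procedure that draws adaptively from $r$ and has zero error for all $r$ uses, for some $r$, at least $W^{4/3}/(A\log^5W)$ draws on average over $c\sim\pi$.*

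### 4.3 Stability of the constrained generator

The amplification step also measures how strongly the controlled generator reacts to a change in the pretrained model.

**Theorem 2.**

1. *For every score with values in $[1,W]$ and all fully supported $r,r',\pi,\pi'$,*
$$\mathrm{TV}(Q_{r,\pi},Q_{r',\pi'})\le21\,W^{1/3}\big(\mathrm{TV}(r,r')+\mathrm{TV}(\pi,\pi')\big).$$
2. *For every $W\ge128$ there are such a score and fully supported $\pi$ and $r\ne r'$ with*
$$\mathrm{TV}(Q_{r,\pi},Q_{r',\pi})\ge\tfrac1{21}\,W^{1/3}\,\mathrm{TV}(r,r').$$

The proof is in Appendix D. Informally, moving mass $I$ along a chain of $\ell$ high-scoring pairs changes the plan by about $\ell I$. The low-scoring pairs offer shortcuts that can carry about $\ell^3I/W$. The chain therefore remains the main route until $\ell$ reaches order $W^{1/3}$.

## 5 Comparisons

Table 1 gives the worst-case budget for error $\varepsilon=W^{-\tau}$, with $\tau$ fixed and logarithms omitted. The first row follows by accepting each draw with probability $w/W\ge1/W$, which fails on all $n$ draws with probability at most $e^{-n/W}$. The other rows follow from Theorem 1.

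| Target and method | $0<\tau\le1/3$ | $1/3\le\tau\le2/3$ |
|---|---|---|
| Unconstrained tilt, rejection sampling (sufficient) | $W$ | $W$ |
| Constrained target, Algorithm 1 (sufficient) | $W/\varepsilon^2$ | $W^{4/3}/\varepsilon$ |
| Constrained target, any sampler (necessary) | $W/\varepsilon^2$ | $W^{4/3}/\varepsilon$ |

*Table 1: Calls to the pretrained model per prompt.*

The two regimes meet at $n=W^{5/3}$. Throughout both, no bias correction improves the worst-case error of Algorithm 1 by more than a polylogarithmic factor.

## 6 Conclusion

We have determined, up to logarithms, the sampling cost of the marginal identity behind Text2Data for budgets up to order $W^2/\log^4W$. In this range the constraint turns exponential convergence into polynomial convergence, and minibatch Sinkhorn is optimal. Our lower bound does not cover larger budgets, and we do not claim that the Corollary is tight. The results concern a frozen generator accessed through samples, so they do not limit methods that use or change its weights.

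# Appendix

## A Derivation of the flow inequalities

A *scaling* is a matrix $a(x)b(c)w(x,c)$ with $a,b>0$, of any total mass. For a real matrix $F$ on $\mathcal X\times\mathcal C$, write $\|F\|_1=\sum|F(x,c)|$ and

$$J(F)=\frac12\sum_x\Big|\sum_cF(x,c)\Big|+\frac12\sum_c\Big|\sum_xF(x,c)\Big|\ \le\ \|F\|_1 .$$

For a function $\varphi$ on the disjoint union $\mathcal X\sqcup\mathcal C$, let $\nabla\varphi(x,c)=\varphi(x)-\varphi(c)$. Products of matrices are entrywise. A *level set* is a set $\{\varphi>t\}$ or $\{\varphi\ge t\}$. It *cuts* $(x,c)$ if it contains exactly one of $x$ and $c$.

**Lemma 1.** *If $F$ and $\nabla\varphi$ have the same sign at every entry, then the sum of $|F|$ over the pairs cut by any level set is at most $J(F)$. In particular, any two scalings $R,R'$ satisfy $\max|R-R'|\le J(R-R')$.*

*Proof.* Assign to each $x$ its row sum and to each $c$ minus its column sum. This vector has sum zero and $\ell_1$ norm $2J(F)$, so its sum over any set $U$ is at most $J(F)$. That sum equals

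$$\sum_{x\in U,\,c\notin U}F(x,c)-\sum_{x\notin U,\,c\in U}F(x,c).$$

For a level set, this is the sum of $|F|$ over the cut pairs.

For the last claim, write $R/R'=e^{\nabla\varphi}$ and take $F=R-R'$. Every pair with $F\neq0$ is cut by some level set. ∎

**Lemma 2.** *For every scaling $R$ and every $\varphi$,*

$$\|R\nabla\varphi\|_1\le41\,W^{1/3}\,J(R\nabla\varphi).$$

*Proof.* Put $F=R\nabla\varphi$. If $J(F)=0$, Lemma 1 gives $F=0$. Otherwise, rescale $R$ so that $R=\alpha\beta w$ for probability vectors $\alpha$ on $\mathcal X$ and $\beta$ on $\mathcal C$. Then rescale $\varphi$ so that $J(F)=1$.

*Step 1: a first-moment bound.* Shift $\varphi$ so that $0$ is a median under $\beta$. Apply Lemma 1 to $\{\varphi>0\}$ and to $\{\varphi\ge0\}$. Since $w\ge1$, we get $\mathbb E_\alpha\varphi_+\le2$ and $\mathbb E_\alpha\varphi_-\le2$. Hence a median $t^*$ under $\alpha$ satisfies $|t^*|\le4$. The same argument with the sides exchanged gives $\mathbb E_\beta|\varphi-t^*|\le4$. The measure $\lambda=\alpha+\beta$ on $\mathcal X\sqcup\mathcal C$ therefore satisfies

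$$\int|\varphi|\,d\lambda\le12. \tag{3}$$

*Step 2: marked levels.* Fix an integer $h\ge1$. For $t\ge0$ let $G(t)=\lambda(\varphi>t)\le2$. Mark the levels

$$t_j=\inf\{t\ge0:\sqrt{G(t)}\le j/h\},\qquad j=0,\dots,2h.$$

They decrease from $t_0=\max\varphi_+$ to $t_{2h}=0$. Mark negative levels in the same way using $-\varphi$. There are at most $4h+1$ marked levels.

Suppose $\varphi(x)\ne\varphi(c)$ and the closed interval between these values contains a marked level $t$. Then $\{\varphi>t\}$ or $\{\varphi\ge t\}$ cuts $(x,c)$. By Lemma 1, all such pairs together contribute at most $8h+2$ to $\|F\|_1$.

*Step 3: the remaining pairs.* Every other pair with $F\ne0$ has both values in one open interval between consecutive marked levels. Consider $E=(t_j,t_{j-1})$. For $t\in E$ we have $(j-1)/h<\sqrt{G(t)}\le j/h$, and

$$\lambda(t<\varphi<t_{j-1})\le G(t)-\frac{(j-1)^2}{h^2}\le\min\Big\{G(t),\frac{2\sqrt{G(t)}}h\Big\},$$

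$$\lambda(t_j<\varphi\le t)\le\frac{j^2}{h^2}-G(t)\le\frac{2\sqrt{G(t)}}h+\frac1{h^2}.$$

The product of these two masses is at most $5G(t)/h^2$. Writing $|\nabla\varphi(x,c)|$ as the length of the set of levels that separate $x$ from $c$, we obtain

$$\sum_{\varphi(x),\varphi(c)\in E}\alpha(x)\beta(c)|\nabla\varphi(x,c)|\le\frac5{h^2}\int_EG(t)\,dt.$$

Sum over the intervals of both signs. By Eq. 3 and $w\le W$, these pairs contribute at most $60W/h^2$. Thus $\|F\|_1\le8h+2+60W/h^2$. Taking $h=\lceil2W^{1/3}\rceil$ gives at most $31W^{1/3}+10\le41W^{1/3}$. ∎

Both lower bounds use the following chain.

**Lemma 3.** *Let $\ell\ge1$, $\mu>0$ and $0\le I\le\mu/(4\ell)$. There are numbers $a(x_0),\dots,a(x_\ell)$ and $b(c_0),\dots,b(c_{\ell-1})$, all between $\frac13\sqrt{\mu/W}$ and $2\sqrt{\mu/W}$, such that for $0\le i<\ell$,*

$$Wa(x_i)b(c_i)=\mu+I,\qquad Wa(x_{i+1})b(c_i)=\mu-I,\qquad Wa(x_\ell)b(c_0)\le\mu .$$

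*Proof.* Let $\theta=(\mu-I)/(\mu+I)$. Then $1-1/(2\ell)\le\theta\le1$, so $\theta^\ell\ge1/2$. Take

$$a(x_i)=\theta^{i-1}\sqrt{(\mu-I)/W},\qquad b(c_i)=\theta^{-i}\sqrt{(\mu-I)/W}.$$

The claims follow by substitution, using $\mu-I\ge3\mu/4$. ∎

## B Proof of Theorem 1, items 1 and 2

Given $(\hat r,\hat\pi)$, exchangeability shows that $c_1$ has law $\hat\pi$. The output pair of Algorithm 1 therefore has law $\mathbb EQ_{\hat r,\hat\pi}$. Its data marginal is $\mathbb E\hat r=r$, which proves item 1.

For item 2, it suffices to prove that for all $r,\pi$,

$$\mathrm{TV}(\mathbb EQ_{\hat r,\pi},Q_{r,\pi})\le\min\{2\sqrt{W/n},\ 378\,W^{4/3}/n\}. \tag{4}$$

Indeed, conditionally on $\hat r$, the same bound with the two sides exchanged controls the replacement of $\pi$ by $\hat\pi$. The triangle inequality and convexity then give item 2.

Eq. 4 is trivial for $n<4W$, so assume $n\ge4W$. Restrict to the supports of $r$ and $\pi$. For a distribution $s$ on $\mathcal X$, let $b_s$ be the column factor of $Q_{s,\pi}$, normalized to sum to one. Then

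$$Q_{s,\pi}(x,c)=s(x)p_s(c\mid x),\qquad p_s(c\mid x)=\frac{b_s(c)w(x,c)}{\sum_{c'}b_s(c')w(x,c')},$$

and $p_s$ is defined for every $x$. Let

$$d(s,s')=\max_c\log\frac{b_s(c)}{b_{s'}(c)}-\min_c\log\frac{b_s(c)}{b_{s'}(c)} .$$

This is a pseudometric, and $|\log(p_s/p_{s'})|\le d(s,s')$ everywhere.

### B.1 Removing one sample

**Lemma 4.** *Let $s$ be the empirical distribution of arbitrary points $z_0,\dots,z_n$, and let $s_i$ be the empirical distribution with $z_i$ removed. If $n\ge4W$, then*

$$\frac1{n+1}\sum_{i=0}^nd(s,s_i)\le\frac{6W}{n+1}.$$

*Proof.* Put $g=1/(n+1)$. Let $\alpha_j\propto1/\sum_cb_s(c)w(z_j,c)$ be a probability vector on the indices. The conditional law of the index given the prompt is

$$q(j\mid c)=\frac{g\,p_s(c\mid z_j)}{\pi(c)}=\kappa(c)\,\alpha_j\,w(z_j,c),\qquad \kappa(c)=\frac1{\sum_j\alpha_jw(z_j,c)}\in[1/W,1].$$

In particular $b_s\propto\pi\kappa$. The analogous formula holds for $s_i$, so $d(s,s_i)\le2\log W\le W$.

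Fix $i$. Put $f=b_{s_i}/b_s$ and

$$u_j=\frac1{\sum_cp_s(c\mid z_j)f(c)}\in[1/f_{\max},1/f_{\min}].$$

Since $p_{s_i}(c\mid z_j)=p_s(c\mid z_j)f(c)u_j$, the column constraint for $s_i$ reads

$$f(c)\sum_{j\ne i}q(j\mid c)\,u_j=1-g .$$

At a maximizer $c$ and a minimizer $c'$ of $f$, this gives

$$\sum_{j\ne i}q(j\mid c)(f_{\max}u_j-1)=q(i\mid c)-g\le\kappa(c)W\alpha_i,$$

$$\sum_{j\ne i}q(j\mid c')(1-f_{\min}u_j)=g-q(i\mid c')\le\kappa(c')Wg .$$

All summands on the left are nonnegative, and $q(j\mid\cdot)\ge\kappa(\cdot)\alpha_j$. With $\Gamma=\sum_{j\ne i}\alpha_ju_j$, it follows that

$$f_{\max}\Gamma\le1-\alpha_i+W\alpha_i,\qquad f_{\min}\Gamma\ge1-\alpha_i-Wg .$$

If $\alpha_i\le1/2$, then $Wg\le1/4$ yields

$$d(s,s_i)\le\log(1+2W\alpha_i)-\log(1-2Wg)\le2W\alpha_i+4Wg .$$

If $\alpha_i>1/2$, the final bound still holds because $d(s,s_i)\le W$. Averaging over $i$ gives $6Wg$. ∎

### B.2 Decomposition of the bias

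Draw an independent $x_0\sim r$, and let $\hat r'$ be $\hat r$ with $x_1$ replaced by $x_0$. Lemma 4, exchangeability and the triangle inequality give

$$\mathbb E\,d(\hat r,\hat r')\le12W/n. \tag{5}$$

Write $p=p_r$, $Q=Q_{r,\pi}=rp$, $v_s=\log(b_s/b_r)$ and $\psi_s=\log(p_s/p)$. The function $\psi_s(x,c)$ equals $v_s(c)$ plus a function of $x$. Since $Q_{\hat r,\pi}=\hat rp\,e^{\psi_{\hat r}}$,

$$\mathbb EQ_{\hat r,\pi}-Q=Q\,\mathbb E\psi_{\hat r}+F_1+F_2, \tag{6}$$

where

$$F_1=\mathbb E\big[(\hat r-r)\,p\,\psi_{\hat r}\big],\qquad F_2=\mathbb E\big[\hat r\,p\,(e^{\psi_{\hat r}}-1-\psi_{\hat r})\big]\ge0 .$$

*The first remainder.* The distribution $\hat r'$ is independent of $x_1$ and has the law of $\hat r$. By symmetry of the sample,

$$F_1(x,c)=p(c\mid x)\,\mathbb E\big[\mathbf 1\{x_1=x\}(\psi_{\hat r}-\psi_{\hat r'})(x,c)\big].$$

Eq. 5 gives $\|F_1\|_1\le12W/n$.

*The second remainder.* Let

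$$H_1=\mathbb E\,\mathrm{KL}(Q_{\hat r,\pi}\|\hat rp),\qquad H_2=\mathbb E\,\mathrm{KL}(\hat rp\|Q_{\hat r,\pi})=\|F_2\|_1 .$$

Then $H_1+H_2=\mathbb E\sum(Q_{\hat r,\pi}-\hat rp)\psi_{\hat r}$. The two matrices have equal row sums, so we may replace $\psi_{\hat r}$ by $v_{\hat r}$. We may then replace $Q_{\hat r,\pi}$ by $rp$, which has the same column sums. With $V_s(x)=\sum_cp(c\mid x)v_s(c)$, we obtain

$$\begin{aligned}H_1+H_2&=\mathbb E\big[V_{\hat r}(x_0)-V_{\hat r}(x_1)\big]\\&=\tfrac12\,\mathbb E\big[(V_{\hat r}-V_{\hat r'})(x_0)-(V_{\hat r}-V_{\hat r'})(x_1)\big]\\&\le\tfrac12\,\mathbb E\,d(\hat r,\hat r')\le6W/n .\end{aligned}$$

The second equality averages over exchanging $x_0$ and $x_1$.

*The two rates.* Since $\mathbb E[\hat rp]=Q$, joint convexity gives $\mathrm{KL}(\mathbb EQ_{\hat r,\pi}\|Q)\le H_1\le6W/n$. Pinsker's inequality proves the first bound in Eq. 4.

For the second, the left side of Eq. 6 has zero row and column sums. Therefore

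$$J(Q\,\mathbb E\psi_{\hat r})=J(F_1+F_2)\le18W/n .$$

The function $\mathbb E\psi_{\hat r}$ has the form $\nabla\varphi$, so Lemma 2 gives

$$\|\mathbb EQ_{\hat r,\pi}-Q\|_1\le(41W^{1/3}+1)\frac{18W}n\le\frac{756\,W^{4/3}}n .$$

Dividing by two completes the proof of Eq. 4. ∎

## C Proof of Theorem 1, item 3

We use the following published fact (Cai and Low 2011, Lemma 1, combined with Bernstein's rate for polynomial approximation of $|t|$).

> There is an absolute constant $\gamma\in(0,1]$ such that, for every even $m\ge2$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $m$ and $\int|t|\,d\nu_1-\int|t|\,d\nu_0\ge\gamma/m$.

### C.1 Construction

Let $W$ be large and set

$$m=2\lceil2\log_2W\rceil,\qquad\rho=\frac{\gamma}{2132\,m},\qquad K=\lfloor\rho^3W\rfloor .$$

Assume first that $16K\le n\le\rho KW$. Put

$$\ell=\Big\lfloor\min\big\{(\rho W)^{1/3},\sqrt{n/(16K)}\big\}\Big\rfloor,\qquad\mu=4\ell K,\qquad u=\frac{\rho W}{\sqrt{2\mu}} .$$

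For large $W$ we have $\ell\ge1$ and $8\le2\mu\le8(\rho W)^{4/3}\le(\rho W)^2$. Hence $1\le u\le W$. Also $n_*=n-4K-(2\ell-1)\mu$ is positive.

The instance has three parts:

- a bulk item $x_*$ and a bulk prompt $c_*$;
- a chain $c_0,x_1,c_1,\dots,c_{\ell-1},x_\ell$;
- rare items $x'_k$ and rare prompts $c'_k$, for $k=\pm1,\dots,\pm K$.

The score is $W$ on $(x_*,c_*)$, on neighbors in the chain and on each $(x'_k,c'_k)$. It is $u$ on each $(x'_k,c_0)$ and each $(x_\ell,c'_k)$. It is $1$ elsewhere.

For $t\in[-1,1]^K$ let $\delta_{\pm j}=\pm t_j$, and define the marginals as follows.

| Data | $n\,r_t$ | Prompt | $n\,\pi$ |
|---|---|---|---|
| $x_*$ | $n_*$ | $c_*$ | $n_*$ |
| $x_i$, $1\le i<\ell$ | $2\mu$ | $c_i$, $1\le i<\ell$ | $2\mu$ |
| $x_\ell$ | $\mu$ | $c_0$ | $\mu$ |
| $x'_k$ | $2+\delta_k$ | $c'_k$ | $2$ |

Both are probability distributions, and only $r_t$ depends on $t$. The total surplus of the rare items is

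$$I(t)=\sum_j|t_j|=\sum_k(\delta_k)_+=\sum_k(\delta_k)_-\le K=\mu/(4\ell).$$

### C.2 The chain amplifies the surplus

**Lemma 5.** *Let $S=\{(x_{i+1},c_i):0\le i<\ell\}$. For every $t$,*

$$\Big|Q_{r_t,\pi}(S)-\frac{\ell\,(\mu-I(t))}n\Big|\le\frac{533\,\rho\,\ell K}n .$$

*Proof.* Write $I=I(t)$. Define a matrix $R$ by

$$R(x_*,c_*)=n_*,\qquad R(x_{i+1},c_i)=\mu-I\ \ (0\le i<\ell),\qquad R(x_i,c_i)=\mu+I\ \ (1\le i<\ell),$$

$$R(x'_k,c'_k)=2-(\delta_k)_-,\qquad R(x'_k,c_0)=(\delta_k)_+,\qquad R(x_\ell,c'_k)=(\delta_k)_-,$$

with all other entries zero. Its marginals are $nr_t$ and $n\pi$. We construct a nearby scaling $R'=abw$.

On the chain, take the factors of Lemma 3. On the bulk, take $a(x_*)=b(c_*)=\sqrt{n_*/W}$. For each $k$, choose the two rare factors in order:

1. If $\delta_k\ge0$, choose $a(x'_k)$ so that $R'(x'_k,c_0)=|\delta_k|+\rho$. If $\delta_k<0$, choose $b(c'_k)$ so that $R'(x_\ell,c'_k)=|\delta_k|+\rho$.
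2. Choose the other factor so that $R'(x'_k,c'_k)=R(x'_k,c'_k)$.

Then $R'=R$ on the bulk pair, on the chain and on each $(x'_k,c'_k)$. Moreover,

$$R'(x'_k,c_0)\,R'(x_\ell,c'_k)=u^2\cdot a(x'_k)b(c'_k)\cdot a(x_\ell)b(c_0)\le u^2\cdot\frac2W\cdot\frac\mu W=\rho^2 .$$

One entry on the left is at least $\rho$, so the other is at most $\rho$. The $4K$ pairs of score $u$ therefore contribute at most $4\rho K$ to $\|R'-R\|_1$.

It remains to bound the pairs of score $1$. By Lemma 3, both $ub(c_0)$ and $ua(x_\ell)$ lie between $\frac13\rho\sqrt{W/2}$ and $2\rho\sqrt{W/2}$. The first rare factor thus lies between $1/\sqrt{2W}$ and $9/(\rho\sqrt W)$, and the second is at most $3/\sqrt W$. Consequently,

$$\max\Big\{\sum_xa(x),\sum_cb(c)\Big\}\le\frac{18K/\rho+2\ell\sqrt\mu+\sqrt n}{\sqrt W}\le23\sqrt{\rho K},$$

where we used $K\le\rho^3W$, $\ell^3\le\rho W$ and $n\le\rho KW$. These pairs contribute at most $529\rho K$.

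We have shown that $\|R'-R\|_1\le533\rho K$. The scaling $nQ_{r_t,\pi}$ has the same marginals as $R$. By Lemma 1, each of its entries is within $533\rho K$ of the corresponding entry of $R'$. Summing over $S$ proves the claim. ∎

Let $\mathbb E_0$ and $\mathbb E_1$ denote averages over $t\sim\nu_0^{\otimes K}$ and $t\sim\nu_1^{\otimes K}$. Since $\gamma/m=2132\rho$, Lemma 5 gives

$$\mathbb E_0Q_{r_t,\pi}(S)-\mathbb E_1Q_{r_t,\pi}(S)\ge\frac{1066\,\rho\,\ell K}n. \tag{7}$$

### C.3 The samples do not reveal the surplus

**Lemma 6.** *The laws of the $n$ draws under the two priors are within total variation distance $1/W$.*

*Proof.* First reveal each draw with $x'_j$ and $x'_{-j}$ identified. The law of this information does not depend on $t$. The number $N_j$ of draws in the $j$-th pair is binomial with parameters $n$ and $4/n$.

Conditionally on this information, the sign vectors of different pairs are independent. Under prior $\nu$, the signs $\sigma\in\{\pm1\}^{N_j}$ in pair $j$ have density

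$$\int\prod_{i=1}^{N_j}(1+t\sigma_i/2)\,d\nu(t)$$

with respect to the uniform law. Let $D_j$ be the difference of these densities for $\nu_0$ and $\nu_1$. Products of distinct signs are orthonormal. The moments of the priors agree up to order $m$ and always differ by at most $2$. Since $\mathbb E\binom{N_j}k\le4^k/k!$,

$$\mathbb E\|D_j\|_2^2\le4\sum_{k>m}4^{-k}\,\mathbb E\binom{N_j}k\le4\sum_{k>m}\frac1{k!}\le\frac4{m!}.$$

Total variation is subadditive on products. The required distance is therefore at most $\sum_j\frac12\mathbb E\|D_j\|_2\le K/\sqrt{m!}$. This is at most $1/W$, because $K\le W$ and $m!\ge2^m\ge W^4$. ∎

### C.4 Completion of the proof

Suppose a sampler has error at most $\varepsilon$ for every $r_t$. The law of its prompt and internal randomness does not depend on $t$. By Lemma 6, its probabilities of producing a pair in $S$ under the two priors differ by at most $1/W$. Also $1/W\le\rho\ell K/n$, because $n\le\rho KW$. Eq. 7 now gives $2\varepsilon\ge1065\rho\ell K/n$. Using $K\ge\rho^3W/2$ and the definition of $\ell$, we get

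$$\varepsilon\ge\frac{\rho\,\ell K}n\ge\frac1{16}\min\Big\{\rho^{13/3}\frac{W^{4/3}}n,\ \rho^{5/2}\sqrt{\frac Wn}\Big\}.$$

If $n<16K$, use the instance for budget $16K$. A sampler may ignore extra draws, so $\varepsilon\ge\rho/16$. Finally, $\rho$ has order $1/\log W$ and $\rho KW\ge\rho^4W^2/2$. This proves item 3. ∎

*Proof of the Corollary.* Take the instance for $n=\lceil W^{5/3}\rceil$. Stop the procedure if it requests more than $n$ draws, and return an arbitrary item. If $N$ is its original number of draws, the resulting error is at most $\Pr(N>n)\le\mathbb EN/n$. By item 3, this error is at least $W^{4/3}/(nA\log^5W)$ for some $r$. ∎

## D Proof of Theorem 2

*Item 1.* Interpolate linearly between $(r,\pi)$ and $(r',\pi')$, and let $Q_s$, $0\le s\le1$, be the corresponding plans. The Jacobian of the map from $(\log a,\log b)$ to the marginals is symmetric, with quadratic form $\sum Q_s(x,c)(f(x)+g(c))^2$. Its kernel consists only of the reciprocal rescalings of $a$ and $b$. By the implicit function theorem, $Q_s$ is smooth in $s$.

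Its derivative has the form $\dot Q_s=Q_s\nabla\varphi_s$ and has marginals $r'-r$ and $\pi'-\pi$. Lemma 2 gives

$$\|\dot Q_s\|_1\le41W^{1/3}\big(\mathrm{TV}(r,r')+\mathrm{TV}(\pi,\pi')\big).$$

Integrate over $s$ and divide by two.

*Item 2.* Let $\ell=\lfloor(W/128)^{1/3}\rfloor$, $\mu=1/(2\ell)$ and $I_0=\mu/(4\ell)$. Use the chain $x_0,c_0,x_1,\dots,c_{\ell-1},x_\ell$, with score $W$ between neighbors and $1$ elsewhere. Let $\pi$ be uniform. For $I\in\{0,I_0\}$, let $r_I$ give mass $\mu+I$ to $x_0$, mass $\mu-I$ to $x_\ell$, and mass $2\mu$ to every other item.

The chain entries of the scaling in Lemma 3 have exactly these marginals. Its other entries have total mass at most

$$\frac{4\ell(\ell+1)\mu}W\le\frac{32\,\ell^3I_0}W\le\frac{I_0}4 .$$

Lemma 1 therefore gives $|Q_{r_I,\pi}(x_i,c_i)-(\mu+I)|\le I_0/4$ for $0\le i<\ell$. Summing over these $\ell$ pairs and using $\mathrm{TV}(r_0,r_{I_0})=I_0$, we obtain

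$$\mathrm{TV}(Q_{r_0,\pi},Q_{r_{I_0},\pi})\ge\frac{\ell I_0}2\ge\frac{W^{1/3}}{21}\,\mathrm{TV}(r_0,r_{I_0}).\qquad∎$$
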